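\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,total={6.2in,8.8in}]{geometry}
\newcommand{\T}{\mathcal T}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\nrm}[1]{\|#1\|}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Lower bounds for finding all real eigenpairs of symmetric tensors by Newton correction methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Newton correction method (NCM) and its orthogonal variant (O--NCM) find all real eigenpairs of a generic symmetric tensor if they are restarted often enough. We study how many restarts are needed, in exact arithmetic, for a Gaussian tensor of fixed order $m\ge3$ and dimension $n\ge2$. For NCM, the probability that $R$ uniformly random starts miss an eigenpair has exact order $R^{-2/(n-1)}$. Hence the expected number of restarts is infinite for every $n\ge3$. For O--NCM this probability is $O(R^{-5/(2(n-1))})$, which is strictly better. However, for even $m\ge6$ and $n\ge3$ it is at least a constant times $R^{-(n+7)/(2n-3)}$. For these orders, O--NCM also needs infinitely many restarts in expectation once $n\ge10$. The lower bounds hold for any starting points chosen independently of the tensor. They rest on open sets of tensors for which we bound the entire attraction region of an eigenvector.
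\end{abstract}

\section{Introduction}

The real eigenvectors of a symmetric tensor, as defined by Lim \cite{lim} and Qi \cite{qi}, are the critical points of a homogeneous polynomial on the unit sphere. A generic tensor of order $m$ and dimension $n$ has at most $((m-1)^n-1)/(m-2)$ of them, up to sign \cite{cs}. Their expected number for Gaussian tensors was studied in \cite{dh,breiding}. All of them can be computed by semidefinite relaxations \cite{cui} or homotopy continuation \cite{chen}, at considerable cost. The shifted power method \cite{km} is cheap, but is attracted only to local extrema.

Jaffe, Weiss and Nadler \cite{jwn} proposed running a Newton iteration from many random starting points. They introduced two iterations, NCM and O--NCM, and proved local quadratic convergence to every eigenpair with a nonsingular projected Hessian. For NCM the eigenvalue must also be nonzero. These conditions hold generically (see also \cite{hu}), so enough restarts find every real eigenpair. In their experiments on Gaussian tensors, both methods were much faster than homotopy continuation. NCM was the slower of the two, since it rarely reached eigenpairs with small eigenvalues.

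Nguyen \cite{nguyen} placed O--NCM, which is the Riemannian Newton method on the sphere, in a general theory of Rayleigh quotient iterations. With a complex version he observed that the last eigenpairs take much longer to find than the others. Li, Bai and Xu \cite{lbx} added line searches to obtain global convergence to some eigenpair. To our knowledge, no previous work bounds the number of restarts needed to find all eigenpairs. For complex polynomials in one variable the situation is favorable: a number of starts depending only on the degree finds all roots \cite{hss,bls}.

In this work we show that the guarantee of \cite{jwn} cannot in general be improved to a finite expected number of restarts. A local convergence theorem is of little help for such a lower bound, since a Newton step may jump to an eigenvector from far away. We therefore construct open sets of tensors for which all backward orbits of an eigenvector can be controlled.

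Section \ref{sec:methods} reviews the two methods. In Section \ref{sec:ncm} we show that the whole attraction region of NCM around an eigenpair with eigenvalue $\lambda$ can have radius of order $\sqrt{|\lambda|}$, and that this order is sharp. Section \ref{sec:oncm} gives lower and upper bounds for the attraction regions of O--NCM. Our main result, Theorem \ref{thm:main} in Section \ref{sec:restarts}, turns these into bounds on the number of restarts. Section \ref{sec:discussion} discusses what remains open. All proofs are in the appendices.

\paragraph{Notation}
Throughout, $m\ge3$ and $n\ge2$ are fixed and $d=n-1$. We write $S$ for the unit sphere in $\R^n$, $o$ for the first coordinate vector, and $P_x=I-xx^T$. The points $x$ and $-x$ are identified, and $\vol$ is the uniform probability measure. Unless stated otherwise, the positive constants $c,C$ depend only on $m$ and $n$, and may change from line to line.

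\section{The Newton correction methods}\label{sec:methods}

We identify a symmetric tensor $\T$ with the function $\mu(x)=\T(x,\dots,x)$ on $S$. These functions form a vector space $\PP$, which we equip with the Frobenius norm of $\T$. Since $\nrm x^2=1$ on $S$, this space contains every polynomial of degree at most $m$ whose terms have the parity of $m$. Following \cite{jwn}, let
\begin{gather*}
g(x)=\T(I,x,\dots,x)-\mu(x)x,\qquad H(x)=(m-1)\T(I,I,x,\dots,x)-\mu(x)I,\\
A(x)=H(x)-m\,x\,\T(I,x,\dots,x)^T,
\end{gather*}
and let $H_p(x)$ be the restriction of $P_xH(x)$ to $x^\perp$. The Riemannian gradient and Hessian of $\mu$ are $\grad\mu=mg$ and $\Hess\mu=mH_p$.

A point $x^*$ is an eigenvector if $g(x^*)=0$, and its eigenvalue is $\lambda=\mu(x^*)$. We denote by $\gamma$ the smallest singular value of $H_p(x^*)$. The eigenpair is \emph{Newton-stable} if $\gamma>0$. One step of each method normalizes the vector
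\[
x-A(x)^{-1}g(x)\quad\text{(NCM)},\qquad x+u,\quad u=-H_p(x)^{-1}g(x)\quad\text{(O--NCM)}.
\]

\begin{definition}
For either method, the \emph{attraction region} $B(x^*)$ is the set of starting points whose iterates are all defined and converge to $x^*$.
\end{definition}

To follow orbits backwards, we describe a step by an equation with no matrix inverse. Set
\[
V(x,x')=\Hess\mu(x)\,P_xx'+(x^Tx')\grad\mu(x),\qquad \kappa=\frac{m-2}{2m}.
\]
Near $o$ we use the chart $\chi(e)=(1,e)/\nu$, where $e\in\R^d$ and $\nu=(1+\nrm e^2)^{1/2}$, and we write $f=\mu\circ\chi$. The following lemma is proved in Appendix \ref{app:step}.

\begin{lemma}\label{lem:step}
(a) If O--NCM maps $x$ to $x'$, then $V(x,x')=0$. The converse holds if $H_p(x)$ is invertible.

(b) If NCM maps $x$ to $x'$, then
\begin{equation}\label{eq:ncm}
\mu(x)V(x,x')=\kappa\,\big(\grad\mu(x)^Tx'\big)\grad\mu(x).
\end{equation}

(c) Suppose that $H_p(x)$ is invertible and that $q=g^TH_p^{-1}g$ satisfies $2\mu\ne(m-1)q$. Then the NCM step is defined, and the new point is proportional to $(2\mu-(m-2)q)x+2\mu u$.

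(d) For $x=\chi(e)$, $x'=\chi(e')$ and $\Delta=e'-e$, put
\begin{equation}\label{eq:chart}
\hat V(e,e')=\nabla f+\nabla^2f\,\Delta+\nu^{-2}\big(2(e^T\Delta)\nabla f+(\nabla f^T\Delta)e\big),
\end{equation}
with all derivatives taken at $e$. Then $V=0$ is equivalent to $\hat V=0$, and \eqref{eq:ncm} is equivalent to $f\hat V=\kappa(\nabla f^T\Delta)\nabla f$.
\end{lemma}

Where $\mu\neq0$, Eq.\ \eqref{eq:ncm} is the O--NCM equation for the function $|\mu|^{1-\kappa}$. The singularity of this function on the zero set of $\mu$ is the source of the difficulty NCM has with small eigenvalues.

The Taylor coefficients of $f$ at $0$ of order at most $m$ are linear coordinates on $\PP$, because $\mu(1,e)=\nu^mf(e)$. Let $\PP_0=\{\mu:\nabla f(0)=0\}$ be the subspace of tensors having $o$ as an eigenvector. On it we write $G=\nabla^2f(0)=mH_p(o)$. We split $e=(z,v)\in\R\times\R^{d-1}$, and let $\PP_1\subset\PP_0$ be the subspace on which $G=\diag(h,G_2)$ is block diagonal.

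\section{Attraction regions of NCM}\label{sec:ncm}

For a tensor of norm one, the proof of \cite[Theorem 1]{jwn} gives a ball of convergence with radius of order $\min\{\gamma,|\lambda|\}$. The next theorem determines how far the dependence on $\lambda$ can be improved. Its proof is in Appendix \ref{app:ncm}.

\begin{theorem}\label{thm:ncm}
Consider NCM.

(i) If $\nrm\mu\le1$ and $(x^*,\lambda)$ is a Newton-stable eigenpair with $\lambda\ne0$, then $B(x^*)$ contains the ball of radius $c\min\{\gamma,|\lambda|^{1/2}\}$ around $x^*$.

(ii) Let $\mu_0(x)=x_1^2-1$ for even $m$, and $\mu_0(x)=x_1^3-x_1$ for odd $m$. If $\mu\in\PP_0$ is sufficiently close to $\mu_0$ and $\lambda=\mu(o)>0$, then $B(o)$ is contained in the ball of radius $\sqrt{2\lambda}$ around $o$.
\end{theorem}

In part (ii), $o$ is a local maximum of $\mu$ and $\gamma$ is bounded away from zero. The eigenvector is thus well conditioned, yet no start outside the small ball converges to it.

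\section{Attraction regions of O--NCM}\label{sec:oncm}

For O--NCM, the ball of convergence in \cite[Theorem 2]{jwn} has volume of order $\gamma^{n-1}$. A small $\gamma$ alone does not make the attraction region small. Let $\gamma_2$ be the second smallest singular value of $H_p(x^*)$, with $\gamma_2=1$ if $n=2$. Take an eigenvector of $H_p(x^*)$ with eigenvalue $\pm\gamma$, and let $\beta$ be the absolute value of the third derivative of $\mu$ at $x^*$ along the great circle in that direction.

\begin{theorem}\label{thm:oncm}
Consider O--NCM.

(i) If $\nrm\mu\le1$ and $x^*$ is Newton-stable, then $\vol B(x^*)\ge c\max\{\gamma,\beta^2\gamma_2\}^{n-1}$.

(ii) Let $m\ge6$ be even and $n\ge3$. There are tensors of norm one with a Newton-stable eigenvector $x^*$ for which $\gamma$ is arbitrarily small and $\vol B(x^*)\le C\gamma^{(2n-3)/3}$.
\end{theorem}

Part (i) is proved in Appendix \ref{app:fold}, and part (ii) in Appendix \ref{app:example}. For these orders, the exponent $n-1$ therefore cannot be lowered below $(2n-3)/3$ in a bound that depends on $\gamma$ alone.

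The example starts from an elementary fact, familiar from the study of real-rooted polynomials \cite{barna}: under Newton's method, the inner roots of such a polynomial have bounded attraction regions. Near $o$, the equation for the coordinate $z$ will be approximately
\[
z^4-\eps^2z^2+\nrm v^2=0 .
\]
The two outer roots $z=\pm\eps$ shield the inner ones. The term $\nrm v^2$ extends the shield to the other $n-2$ directions, where it confines the attraction region to $\nrm v=O(\eps^2)$.

Away from $o$, the iteration will be close to the Rayleigh quotient iteration for a matrix, whose dynamics are well understood \cite{parlett,bs}. This lets us bound the volume of the orbits that jump into the shielded region. Assigning different weights to $z$ and $v$ is in the spirit of the analysis of singular roots by Griewank and Osborne \cite{go}.

\section{The number of random initializations}\label{sec:restarts}

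Let $\T$ have a nondegenerate Gaussian distribution on $\PP$. This covers the model of \cite{jwn}, whose entries are independent up to symmetry, as well as the orthogonally invariant model. Run one of the methods from independent uniform starting points. Let $N$ be the number of runs until every real eigenvector has been the limit of some run.

\begin{theorem}\label{thm:main}
The following hold for all integers $R\ge1$, with constants depending only on $m$, $n$ and the Gaussian distribution.

(i) For NCM, and all $m\ge3$ and $n\ge2$,
\[
cR^{-2/(n-1)}\le\Pr(N>R)\le CR^{-2/(n-1)} .
\]
In particular, $\mathbb EN=\infty$ if and only if $n\ge3$.

(ii) For O--NCM, and all $m\ge3$ and $n\ge2$,
\[
\Pr(N>R)\le CR^{-5/(2(n-1))}.
\]

(iii) For O--NCM, even $m\ge6$ and $n\ge3$,
\[
\Pr(N>R)\ge cR^{-(n+7)/(2n-3)} .
\]
In particular, $\mathbb EN=\infty$ for even $m\ge6$ and $n\ge10$.

The lower bounds remain valid for any deterministic or random sequence of starting points that is independent of $\T$.
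\end{theorem}

The proof is given in Appendix \ref{app:main}. Parts (i) and (ii) establish, in the tail of $N$, the advantage of O--NCM over NCM that was observed in \cite{jwn}. For $n=3$ and every $m\geq3$, the mean of $N$ is finite for O--NCM and infinite for NCM.

\section{Discussion and summary}\label{sec:discussion}

\paragraph{Scope of the bounds}
Theorem \ref{thm:main} concerns exact arithmetic and a fixed tensor format. Our constants in the lower bounds are very small, so the theorem does not contradict the fast running times reported for typical tensors. It does show that, for the fourth-order Gaussian tensors used in \cite{jwn}, the number of NCM restarts has no finite mean when $n\ge3$. Discarding runs that exceed an iteration limit can only increase $N$. Line searches, and starting points computed from the tensor, are not covered.

\paragraph{Open questions}
We have not determined the tail exponent of O--NCM. For even $m\ge6$ our two bounds behave like $5/(2n)$ and $1/2$ as $n$ grows. We prove no lower bound for O--NCM when $m=4$ or $m$ is odd. The shield uses a term of degree five, and the comparison with a matrix uses an even order.

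\appendix

\section{Proof of Lemma \ref{lem:step}}\label{app:step}

Write $x'=ax+w$ with $w\perp x$. If $H_p$ is invertible, then
\begin{equation}\label{eq:Vu}
V(x,x')=\Hess\mu(x)\,(w-au),
\end{equation}
which proves (a).

From $Hx=(m-1)g+(m-2)\mu x$ and the symmetry of $H$ we get
\[
Ax'=-(2\mu a+g^Tw)\,x+\big((m-1)ag+H_pw\big).
\]
The NCM iterate is proportional to $A^{-1}b$, where $b=Ax-g=(m-2)g-2\mu x$. Thus $Ax'=\tau b$ for some $\tau$, that is,
\[
2\mu a+g^Tw=2\mu\tau,\qquad (m-1)ag+H_pw=(m-2)\tau g .
\]
Eliminating $\tau$ gives $2\mu(H_pw+ag)=(m-2)(g^Tw)g$, which is (b).

For (c), the Schur complement of $H_p$ in $A$ is $(m-1)q-2\mu\neq0$. The formula for $Ax'$ shows that $A$ maps the stated vector to $(2\mu-(m-1)q)b$.

For (d), let $\nu'=(1+\nrm{e'}^2)^{1/2}$. Direct differentiation gives
\begin{gather*}
P_xx'=\tfrac{\nu}{\nu'}D\chi\,\Delta,\qquad x^Tx'=\tfrac{\nu}{\nu'}\big(1+\nu^{-2}e^T\Delta\big),\\
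P_xD^2\chi[\Delta,\xi]=-\nu^{-2}D\chi\big((e^T\Delta)\xi+(e^T\xi)\Delta\big).
\end{gather*}
By the chain rule and the last identity,
\begin{equation}\label{eq:hesschart}
D\chi^T(\Hess\mu)D\chi=\nabla^2f+\nu^{-2}(e\nabla f^T+\nabla f\,e^T).
\end{equation}
Hence $D\chi^TV=(\nu/\nu')\hat V$ and $\grad\mu^Tx'=(\nu/\nu')\nabla f^T\Delta$, and (d) follows. \qed

\section{Proof of Theorem \ref{thm:ncm}}\label{app:ncm}

\paragraph{Part (i)}
Both methods commute with rotations, so assume $x^*=o$. Let $r=\nrm{x-o}\le c\gamma$ and $a=x^To$. The smallest singular value of $H_p(x)$ is at least $\gamma/2$. By \eqref{eq:chart} and Taylor's theorem, $V(x,o)=O(r^2)$. Hence \eqref{eq:Vu} gives
\begin{equation}\label{eq:local}
x+u=o/a+O(r^2/\gamma).
\end{equation}
In particular $\nrm u=O(r)$, so $q=-g^Tu=O(r^2)$. Also $\mu(x)=\lambda+O(r^2)$.

If moreover $r^2\le c|\lambda|$, Lemma \ref{lem:step}(c) shows that the NCM iterate is proportional to $x+\theta u$ with $\theta=1+O(r^2/|\lambda|)$. Its distance from $o$ is $O(r^2/\gamma+r^3/|\lambda|)$. This is at most $r/2$ when $c$ is small.

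\paragraph{Part (ii)}
Let $K=\{\chi(e):\nrm e^2\le2\lambda\}$. Every orbit converging to $o$ enters $K$. It therefore suffices to show that \eqref{eq:ncm} and $x'\in K$ imply $x\in K$.

We first exclude points near $o$. For $\mu_0$ we have $f=-\nrm e^2+O(\nrm e^4)$. Given $\eta>0$, we can thus choose $r_0\le\sqrt\eta$ so that $\nrm{\nabla^2f+2I}\le\eta$ on $\nrm e\le r_0$, for all $\mu\in\PP_0$ close to $\mu_0$. Suppose that $\nrm{e'}\le\sqrt{2\lambda}<r=\nrm e\le r_0$. Then
\[
f=\lambda-r^2+O(\eta r^2),\qquad \nabla f=-2e+O(\eta r),\qquad \hat V=-2e'+O(\eta r).
\]
Take the inner product of $f\hat V=\kappa(\nabla f^T\Delta)\nabla f$ with $e/r$, and put $t=e^Te'/r$. This gives
\begin{equation}\label{eq:radial}
(2r^2-m\lambda)\,t+(m-2)r^3=O(\eta r^3).
\end{equation}
If $2r^2\le m\lambda$, the first term has absolute value at most $(m/2-2)r^3$. Otherwise, with $\sigma=\sqrt{2\lambda}/r$, it has absolute value at most
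\[
(2r^2-3\lambda)\sqrt{2\lambda}=(2\sigma-\tfrac32\sigma^3)r^3\le\tfrac89r^3 .
\]
In both cases the left side of \eqref{eq:radial} is at least $r^3/9$. This is a contradiction once $\eta$ is small. Fix such $\eta$ and $r_0$.

We next exclude the remaining points. Write $\mu_0=p(x_1)$ and $w=P_xo$. Then
\[
\grad\mu_0=p'w,\qquad \Hess\mu_0=p''ww^T-x_1p'P_x,\qquad V(x,o)=p''\nrm w^2w .
\]
For $\mu=\mu_0$ and $x'=o$, Eq.\ \eqref{eq:ncm} becomes $(pp''-\kappa p'^2)\nrm w^2w=0$. For even and odd $m$ respectively, the first factor is
\[
2(x_1^2-1)-4\kappa x_1^2,\qquad 6x_1^2(x_1^2-1)-\kappa(3x_1^2-1)^2 .
\]
Both are negative on $[-1,1]$, so $x=o$ is the only solution. By compactness, if $\mu$ is close to $\mu_0$ and $x'$ is close to $o$, every solution of \eqref{eq:ncm} has the form $\chi(e)$ with $\nrm e\le r_0$. This applies to all $x'\in K$, since $\lambda\to0$ as $\mu\to\mu_0$. \qed

\section{Proof of Theorem \ref{thm:oncm}(i)}\label{app:fold}

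Eq.\ \eqref{eq:local} gives $\vol B(x^*)\ge c\gamma^d$. After a rotation and sign changes of $\mu$ and $z$, we may assume that $x^*=o$, $\mu\in\PP_1$, $h=m\gamma>0$ and $\partial_z^3f(0)=\beta$. Let $\eta$ be a small constant. If $h\ge\eta^2\beta^2\gamma_2$, there is nothing more to prove. Otherwise consider the cone
\[
\Gamma=\{(z,v):0<z\le\eta^2\beta\gamma_2,\ \nrm v\le\eta\beta z\}.
\]
Since $\beta,\gamma_2\le C$, its volume is at least $c(\beta^2\gamma_2)^d$. We show that $\Gamma\subset B(o)$.

By \eqref{eq:chart}, the equation $\hat V=0$ has the form $Me'=b$, where
\[
M=\nabla^2f(e)+O(\nrm e^2),\qquad b=\tfrac12D^3f(0)[e,e]+O(\nrm e^3).
\]
For $e\in\Gamma$ the blocks satisfy
\begin{gather*}
M_{zz}=h+(1+O(\eta))\beta z,\qquad M_{zv},M_{vz}=O(z),\qquad \nrm{M_{vv}^{-1}}\le C/\gamma_2,\\
b_z=(\tfrac12+O(\eta))\beta z^2,\qquad b_v=O(z^2).
\end{gather*}
As $z/\gamma_2\le\eta^2\beta$, eliminating $v'$ leaves the estimates for $M_{zz}$ and $b_z$ unchanged. Thus $M$ is invertible. The same estimates apply to \eqref{eq:hesschart}, so $H_p$ is invertible too. The O--NCM step therefore satisfies
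\[
z'=\frac{(\frac12+O(\eta))\beta z^2}{h+(1+O(\eta))\beta z},\qquad \nrm{v'}\le\frac{Cz^2}{\gamma_2}.
\]
Since $h+\beta z\le2\eta^2\beta^2\gamma_2$, for small $\eta$ we obtain $z^2/(6\eta^2\beta\gamma_2)\le z'\le2z/3$ and hence $\nrm{v'}\le\eta\beta z'$. So the orbit stays in $\Gamma$ and converges to $o$. \qed

\section{Proof of Theorem \ref{thm:oncm}(ii)}\label{app:example}

Let $m\ge6$ be even and $n\ge3$. Write $x=(s,y)$ with $s=(s_0,s_1)\in\R^2$ and $y\in\R^{n-2}$, and put $\rho=\nrm y^2$. For small $\delta>0$ define
\[
\mu_\delta=\tfrac12\nrm y^2+\delta\big(\tfrac15s_0s_1^5+s_0s_1\nrm y^2\big)+\delta^{3/2}s_0s_1^4y_1 .
\]
All terms have even degree at most six, so $\mu_\delta\in\PP$. In the chart,
\begin{equation}\label{eq:fdelta}
f_\delta=\frac{\nrm v^2}{2\nu^2}+\delta\Big(\frac{z^5}{5\nu^6}+\frac{z\nrm v^2}{\nu^4}\Big)+\delta^{3/2}\frac{z^4v_1}{\nu^6}.
\end{equation}
We call $x$ a \emph{predecessor} of $x'$ if $V(x,x')=0$. It is \emph{regular} if the derivative of $V$ in $x$, as a map on $x^\perp$, is invertible there.

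Let $D$ be the orthogonal projection onto the $y$ coordinates. Since $V$ is linear in $\mu$, for $\mu_\delta$ we have
\begin{equation}\label{eq:Vdelta}
V(x,x')=(D-\rho I)x'-\tau x+\delta W(x,x'),\qquad \tau=x^T(D-\rho I)x' .
\end{equation}
Here $W$ is bounded in $C^1$, uniformly in $\delta$. The first two parts of $\mu_\delta$ are even in $y$, so the $y$ component of $W$ obeys
\begin{equation}\label{eq:Wy}
W_y=O(\nrm y+\nrm{y'}+\sqrt\delta).
\end{equation}

We use three auxiliary lemmas. The first locates the predecessors of $o$.

\begin{lemma}\label{lem:pred}
There is $c_0>0$ such that, for $\mu_\delta$ with $\delta$ small enough, all predecessors of $o$ other than $o$ lie in the interior of
\[
\Omega=\{x:\nrm y\ge c_0\delta,\ \rho\le3/4\}.
\]
\end{lemma}

\begin{proof}
We have $V(x,o)=-\rho P_xo+\delta W$ and $\nrm{P_xo}\ge\nrm y$. So every predecessor has $\nrm y^3=O(\delta)$, and hence $\rho<3/4$. If the lemma fails, there are sequences $\delta\to0$ and predecessors $x\ne o$ with $\nrm y=o(\delta)$. We may assume that $x\to(\cos\vartheta,\sin\vartheta,0)$.

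Suppose first that $\sin\vartheta\ne0$. Divide the component of $V$ along $(-s_1,s_0,0)$ by $\delta$, divide the $y_1$ component by $\delta^{3/2}$, and pass to the limit. We obtain $\psi\cos\vartheta-\psi'\sin\vartheta=0$ for both $\psi=(\frac15\cos\vartheta\sin^5\vartheta)'$ and $\psi=\cos\vartheta\sin^4\vartheta$. Explicitly,
\[
3\cos\vartheta\sin^4\vartheta\,(2\sin^2\vartheta-1)=0,\qquad \sin^4\vartheta\,(4\sin^2\vartheta-3)=0 .
\]
These equations have no common solution with $\sin\vartheta\neq0$.

Hence $x=\chi(z,v)$ with $(z,v)\to0$ and $\nrm v=o(\delta)$. The first term of \eqref{eq:fdelta} contributes $\nrm v^2e/\nu^6$ to $\hat V(e,0)$. By \eqref{eq:chart} and Euler's identity, a term $p/\nu^k$ with $p$ homogeneous of degree $j$ contributes $(2-j+O(\nrm e^2))\nabla p+O(|p|)\,e$, with scalar error factors. The $z$ component of $\hat V(e,0)=0$ thus reads
\[
z\nrm v^2=(1+o(1))\,\delta\,(3z^4+\nrm v^2).
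\]
As $e\ne0$, this forces $v\ne0$, $z\ge\delta/2$ and $\nrm v^2\ge\delta z^3$. In particular $\nrm v^2=o(\delta z)$. The $v$ component then reads
\[
-(2+o(1))\,\delta z\,v=O(\delta^{3/2}z^4).
\]
Therefore $\nrm v^2=O(\delta z^6)$, which contradicts $\nrm v^2\ge\delta z^3$ since $z\to0$.
\end{proof}

The second lemma shows that small subsets of $\Omega$ are reached from few starting points.

\begin{lemma}\label{lem:safe}
For each sufficiently small $\delta$ there are a neighborhood of $\mu_\delta$ in $\PP$ and a constant $C_\delta$ with the following property. For every $\mu$ in this neighborhood and every measurable $E\subset\Omega$, the starting points whose O--NCM orbit meets $E$ have volume at most $C_\delta\vol E$.
\end{lemma}

\begin{proof}
First let $\mu=\mu_\delta$, and let $x$ be a predecessor of $x'=(s',y')\in\Omega$. The constants in Steps 1--3 do not depend on $\delta$.

\emph{Step 1: a lower bound on $\nrm y$.} By \eqref{eq:Vdelta},
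\begin{equation}\label{eq:comp}
\tau s=-\rho s'+O(\delta),\qquad \tau y=(1-\rho)y'+\delta W_y .
\end{equation}
If $\rho\le1/2$, then $|\tau|\le C(\rho+\delta)$. With \eqref{eq:Wy} this gives $\nrm{y'}\le C(\nrm y^3+\delta\nrm y+\delta^{3/2})$. Since $\nrm{y'}\ge c_0\delta$, the last two terms can be absorbed into the left side when $\delta$ and $\nrm y$ are below suitable constants. Thus
\begin{equation}\label{eq:cube}
c_0\delta\le\nrm{y'}\le C\nrm y^3 .
\end{equation}
When $\nrm y$ is bounded below by a constant, \eqref{eq:cube} holds trivially.

\emph{Step 2: $x$ is regular.} By \eqref{eq:cube}, $\rho\ge c\delta^{2/3}$. As $\nrm{s'}\ge1/2$, Eq.\ \eqref{eq:comp} gives $|\tau|\ge\rho/4$. Put $p=P_xx'$ and $k=P_xDx$. Projecting \eqref{eq:Vdelta} onto $x^\perp$ gives $\rho p=P_xDx'+O(\delta)$, so $\nrm p\le C\nrm y$ by \eqref{eq:cube}. Also $\nrm k\le\nrm y$ and $k^Tp=\tau$. The derivative of $V$ in $x$ is $-(\tau I+2pk^T)+O(\delta)$, and
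\[
(\tau I+2pk^T)^{-1}=\frac1\tau\Big(I-\frac{2pk^T}{3\tau}\Big)
\]
has norm $O(1/\rho)=O(\delta^{-2/3})$. The derivative is therefore invertible for small $\delta$.

\emph{Step 3: backward orbits approach $\rho=1/2$.} Let $\ell=\log(\rho/(1-\rho))$, and let $\rho',\ell'$ be the values at $x'$. Consider first $\delta=0$. If $\rho'=0$, every predecessor has $\rho=0$. If $0<\rho'<1$, Eq.\ \eqref{eq:comp} shows that there is exactly one predecessor, given by
\[
\frac s{\nrm s}=-\frac{s'}{\nrm{s'}},\qquad \frac y{\nrm y}=\frac{y'}{\nrm{y'}},\qquad \ell=\frac{\ell'}3 .
\]
It is regular, since $\tau\ne0$. The map $x'\mapsto x$ has Jacobian $1/3$ on $\{\ell'=0\}$. Choose $\ell_0\in(0,1/2)$ so that its Jacobian is below $1/2$ on $\Omega_0=\{|\ell|\le2\ell_0\}$.

For small $\delta>0$, compactness shows that all predecessors of $\Omega$ have $\rho<3/4$. By \eqref{eq:cube} they lie in the interior of $\Omega$, and satisfy $\ell\ge\ell'/3-C$. So $|\ell|<|\ell'|/2$ whenever $\ell'\le-\ell_1$, for a large constant $\ell_1$. On the compact set $-\ell_1\le\ell'\le\log3$, the predecessor is unique and converges in $C^1$ to the one for $\delta=0$. Consequently, for small $\delta$,
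\begin{equation}\label{eq:lyap}
|\ell|<(|\ell'|+\ell_0)/2\qquad\text{for all }x'\in\Omega,
\end{equation}
and on $\Omega_0$ the unique predecessor map has Jacobian below $2/3$.

\emph{Step 4: summation.} Fix such a $\delta$. Regularity and the strict inequalities in Step 3 hold on compact sets, so they persist for $\mu$ near $\mu_\delta$. By the implicit function theorem, the predecessors over $\Omega$ form finitely many local $C^1$ branches with uniformly bounded Jacobians. Taking predecessors thus multiplies the volume of a subset of $\Omega$ by at most a constant. By \eqref{eq:lyap}, after a bounded number of such steps the set lies in $\Omega_0$ and stays there. From then on each step multiplies its volume by at most $2/3$. Summing the geometric series proves the lemma.
\end{proof}

From now on $\delta$ is a fixed small number, chosen in terms of $m$ and $n$, and constants may depend on it. For $\eta>0$ and $\eps\ge0$, let $\mathcal U_\eps$ be the set of $\mu\in\PP_1$ whose Taylor coefficients of order at most $m$ differ from those of $f_\delta-\delta\eps^2z^3/3$ by at most the following amounts:
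\[
\begin{array}{c|ccccc}
\text{monomial}&z^2&z^3&z^4&z^2v_i&\text{any other}\\\hline
\text{tolerance}&\eta\eps^3&\eta\eps^2&\eta\eps&\eta\eps&\eta
\end{array}
\]
Let $\omega(e)=\max\{|z|,\nrm v^{1/2}\}$. The third lemma provides the shield.

\begin{lemma}\label{lem:shield}
There are $\eta,r_0>0$ such that the following hold for all small $\eps\ge0$ and all $\mu\in\mathcal U_\eps$, with $U=\{\omega\le r_0\}$.

(a) If $e,e'\in U$ and $\hat V(e,e')=0$, then $\omega(e)\le10\max\{\omega(e'),\eps\}$.

(b) If $\eps>0$, every O--NCM orbit that stays in $U$ and converges to $o$ starts in $K_\eps=\{\omega\le10\eps\}$.
\end{lemma}

\begin{proof}
Give $z$ and $\eps$ weight one, and $v$ weight two. Then $f$ is the sum of
\[
f(0)+\tfrac12v^TG_2v+\delta\big(\tfrac15z^5-\tfrac13\eps^2z^3+z\nrm v^2\big),
\]
of terms of weight five with coefficients $O(\eta)$, and of a remainder of weight at least six. Here $G_2=I+O(\eta)$. Put $w=\max\{\omega(e),\omega(e'),\eps\}$. The last term of \eqref{eq:chart} is $O(w^5)$ in the $z$ component and $O(w^4)$ in the $v$ component. Therefore $\hat V(e,e')=0$ implies
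\begin{align}
3z^4+\nrm v^2-\eps^2z^2-(4z^3-2\eps^2z)z'-2v^Tv'&=O\big((\eta+w)w^4\big),\label{eq:z}\\
\nrm{v'}&=O(w^3),\label{eq:v}
\end{align}
with constants independent of $\eta$, $r_0$ and $\eps$.

Suppose that (a) fails. Then $w=\omega(e)$ and $3z^4+\nrm v^2\ge w^4$. The other terms on the left of \eqref{eq:z} total less than $w^4/2$ in absolute value. This is impossible for small $\eta$ and $r_0$.

For (b), denote the orbit by $e_0,e_1,\dots$, and let $K'=\{|z|\le3\eps/4,\ \nrm v\le\eps^{5/2}\}$. The orbit eventually lies in $K'$. Suppose that $e_{j+1}\in K'$ with $j\ge1$. By (a), $\omega(e_j)\le10\eps$ and $\omega(e_{j-1})\le100\eps$. Eq.\ \eqref{eq:v} for the step $e_{j-1}\mapsto e_j$ gives $\nrm{v_j}=O(\eps^3)$, which is at most $\eps^{5/2}$ for small $\eps$.

Now apply \eqref{eq:z} to the step $e_j\mapsto e_{j+1}$. With $\zeta=z_j/\eps$ and $\zeta'=z_{j+1}/\eps$,
\[
3\zeta^4-\zeta^2-(4\zeta^3-2\zeta)\zeta'=O(\eta+\eps),\qquad |\zeta|\le10,\quad|\zeta'|\le3/4 .
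\]
For $|\zeta|\ge3/4$ the left side is at least
\[
|\zeta|\big((3\zeta^2-1)(|\zeta|-1)+\tfrac12\big),
\]
which is positive, and hence bounded below, on $3/4\le|\zeta|\le10$. For small $\eta$ and $\eps$ we conclude that $e_j\in K'$. By backward induction $e_1\in K'$, and then $e_0\in K_\eps$ by (a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oncm}(ii)]
We first make the predecessors of $o$ regular. Consider $\mu_*=\mu_\delta+\nrm y^2Q(x)$ with a small quadratic form $Q$. Then $\mu_*\in\mathcal U_0$, and the tolerances in the last column of the table are met strictly. By Lemma \ref{lem:shield}(a), the only predecessor of $o$ in $U$ is $o$. By Lemma \ref{lem:pred} and compactness, the others lie in the interior of $\Omega$.

At a point $x$ with $y\ne0$, let $w=P_xo\ne0$ and $\xi\perp x$. Adding the form $X\mapsto(\xi^TX)(w^TX)$ to $Q$ changes $V(x,o)$ by
\[
\rho\big(\nrm w^2\xi+(w^T\xi)w\big).
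\]
This is an invertible linear function of $\xi$. By the parametric transversality theorem, for almost every $Q$ all predecessors of $o$ with $y\ne0$ are regular. Fix such a $Q$, small enough that $\mu_*$ is interior to the neighborhood of Lemma \ref{lem:safe}.

By compactness and the implicit function theorem, there is a neighborhood $\mathcal N$ of $\mu_*$ in $\PP$ with the following property. For $\mu\in\mathcal N$ and $x'$ near $o$, the predecessors of $x'$ outside $U$ form finitely many $C^1$ branches, with values in $\Omega$ and uniformly bounded derivatives. We take $\mathcal N$ inside the neighborhood of Lemma \ref{lem:safe}.

Let $\eps>0$ be small and $\mu\in\mathcal U_\eps\cap\mathcal N$. Let $E$ be the set of predecessors of points of $K_\eps$ that lie outside $U$. Then $E\subset\Omega$ and
\[
\vol E\le C\vol K_\eps\le C\eps^{2n-3}.
\]
Consider an orbit converging to $o$. If it stays in $U$, it starts in $K_\eps$ by Lemma \ref{lem:shield}(b). Otherwise, by the same lemma, its last point outside $U$ belongs to $E$. Lemma \ref{lem:safe} now yields
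\begin{equation}\label{eq:small}
\vol B(o)\le C\eps^{2n-3}\qquad\text{for all }\mu\in\mathcal U_\eps\cap\mathcal N .
\end{equation}
The set $\mathcal U_\eps\cap\mathcal N$ contains tensors with $\eta\eps^3\le|h|\le2\eta\eps^3$. For them $\gamma$ is of order $\eps^3$ and $\nrm\mu$ is of order one. Rescaling $\mu$ does not affect the iteration, so the theorem follows.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\paragraph{Reduction to counting}
A nondegenerate Gaussian density lies between constant multiples of two centered orthogonally invariant Gaussian densities. Both methods are unchanged when $\mu$ is rescaled. So we may assume that $\mu$ has the standard invariant density $\varphi$.

Almost surely all eigenvectors are Newton-stable with nonzero eigenvalue, and their number is bounded in terms of $m$ and $n$ \cite{cs,jwn,hu}. Let
\[
Z(t)=\mathbb E\,\#\{x^*:\vol B(x^*)\le t\}.
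\]
If $Z(t)\le Ct^\alpha$ for all $t>0$, then
\[
\Pr(N>R)\le\mathbb E\sum_{x^*}e^{-R\vol B(x^*)}=\int_0^\infty Re^{-Rt}Z(t)\,dt\le CR^{-\alpha}.
\]
Conversely, with probability at least $cZ(1/(2R))$, some eigenvector has an attraction region of volume at most $1/(2R)$. Apply an independent uniform rotation to such a tensor, which does not change the law of $\mu$. Any $R$ given points then all miss this region with probability at least $1/2$. Hence, for any starting points independent of $\mu$,
\[
\Pr(N>R)\ge cZ(1/(2R)).
\]
It remains to estimate $Z(t)$ for small $t$.

Let $F(\mu,x)\ge0$ be measurable and invariant under simultaneous orthogonal transformations of $\mu$ and $x$. The Kac--Rice formula \cite{aw}, or equivalently the double counting used in \cite{dh}, gives
\begin{align}
\mathbb E\sum_{x^*}F(\mu,x^*)&=c\int_{\PP_0}F(\mu,o)\,|\det G|\,\varphi\,d\mu\label{eq:kr}\\
&=c'\int_{\PP_1\cap\{|h|<\sigma_{\min}(G_2)\}}F(\mu,o)\,|h\det G_2|\,|\det(G_2-hI)|\,\varphi\,d\mu .\label{eq:weyl}
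\end{align}
The second line rotates the eigenvector of $G$ with the smallest absolute eigenvalue to the $z$ axis. The factor $|\det(G_2-hI)|$ is the Jacobian of this change of variables. For $n=2$ the two lines coincide.

If $F$ is invariant under scaling of $\mu$, polar coordinates show that, up to a constant factor, we may drop $\varphi$ and integrate over $1/2\le\nrm\mu\le1$. We do so for the upper bounds.

\paragraph{Part (i)}
By Theorem \ref{thm:ncm}(i), $\vol B(o)\le t^d$ requires $|\lambda|\le Ct^2$ or $\gamma\le Ct$. Since $\lambda=f(0)$ is one of the coordinates on $\PP_0$, the first event contributes $O(t^2)$ to \eqref{eq:kr}. The second contributes at most $C\int_{|h|\le Ct}|h|\,dh=O(t^2)$ to \eqref{eq:weyl}. So $Z(t^d)\le Ct^2$.

By Theorem \ref{thm:ncm}(ii), $\vol B(o)\le t^d$ for all $\mu$ in a fixed neighborhood of $\mu_0$ in $\PP_0$ with $0<\lambda\le ct^2$. This set has measure at least $ct^2$, and $|\det G|\varphi$ is bounded below on it. So $Z(t^d)\ge ct^2$, and the exponent is $2/d$.

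\paragraph{Part (ii)}
By Theorem \ref{thm:oncm}(i), $\vol B(o)\le t^d$ requires both $|h|\le Ct$ and $\beta\le C(t/\gamma_2)^{1/2}$. The weight in \eqref{eq:weyl} is at most $C|h|\gamma_2$. The derivative $\partial_z^3f(0)=\pm\beta$ is a coordinate on $\PP_1$ distinct from the entries of $G$. Integrating over it and over $h$ first gives at most $Ct^2\gamma_2(t/\gamma_2)^{1/2}\le Ct^{5/2}$. Thus $Z(t^d)\le Ct^{5/2}$.

\paragraph{Part (iii)}
Consider the tensors in $\mathcal U_\eps\cap\mathcal N$ with $|h|\ge\eta\eps^3$. The coefficients of $z^2$, $z^3$ and $z^4$ range over sets of length of order $\eps^3$, $\eps^2$ and $\eps$. Each of the $n-2$ coefficients of $z^2v_i$ ranges over an interval of length of order $\eps$. The remaining coordinates on $\PP_1$ may range over a fixed box around those of $\mu_*$.

This set therefore has measure at least $c\eps^{n+4}$, and the weight in \eqref{eq:weyl} is at least $c\eps^3$ on it. By \eqref{eq:small},
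\[
Z(C\eps^{2n-3})\ge c\eps^{n+7},
\]
which gives the exponent $(n+7)/(2n-3)$.

Finally, the statements about the mean follow from $\mathbb EN=\sum_{R\ge0}\Pr(N>R)$. \qed

\end{document}
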